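# A Short Proof of the Generalization Bound of Multiple Kernel SVM with Markov Samples

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** This paper revisits the generalization bound and the learning rate stated by Gong et al. for multiple kernel SVM (MKSVM) with uniformly ergodic Markov chain (u.e.M.c.) samples. Both statements are false as printed, even for independent samples, because they ignore label noise. We give a short, self-contained proof of a corrected bound, valid for every distribution and every starting state. It uses one supermartingale, one net and convexity, and needs no imported concentration inequality, ratio estimate or peeling. Under a margin condition it gives the stated bound, with a changed constant, and the full stated rate. Without a noise condition, we prove the stated rate for exactly those approximation and complexity exponents for which it is true.

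**INDEX TERMS** Multiple kernel SVM, uniformly ergodic Markov chain, Poisson equation, margin condition, learning rate.

## I. INTRODUCTION

A support vector machine (SVM) minimizes a regularized hinge loss over a kernel space, and its multiple kernel version works with a sum of such spaces. To lower the cost of training, Gong et al. [1] selected the samples by a Markov chain. Their main theorem is a generalization bound for u.e.M.c. samples, from which they derived a learning rate that can be close to $n^{-1}$.

Bounds of this type have a considerable literature. For independent samples, Steinwart and Scovel [2] and Blanchard et al. [3] obtained fast rates under noise conditions from Talagrand's inequality; see also [4, Ch. 7]. Wu et al. [5] treated multiple kernels and controlled the norm of the estimator by iteration. Xu et al. [6] studied Markov samples by means of Samson's concentration theorem [7], and [1] imports their Bernstein and ratio inequalities. Steinwart and Christmann [8] proved an oracle inequality for mixing samples. Hang et al. [9] sharpened it by peeling, taking a Bernstein inequality for the process as input. Together with [7], this is the closest rigorous route to the result that we know.

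The concentration step has also been simplified in its own right. Glynn and Ormoneit [10] derived a Hoeffding inequality from the Poisson equation, and Kachaiev [11] gave a short operator proof of the sharp spectral version. Hoeffding bounds alone do not give fast rates. Chung et al. [12] proved multiplicative Chernoff bounds for finite chains. Huang and Li [13] and Zhu [14] obtained Bernstein-type bounds by an $L^2$ recursion and by resolvent perturbation, respectively.

This leads to a question: how much of this machinery does the theorem of [1] need?

The statement must first be repaired. Let the input space be one point, and let the labels be independent with mean $n^{-1/2}$. With probability bounded away from zero, the majority label is wrong, and the SVM then has excess risk at least $n^{-1/2}$. The bound of [1] promises almost $n^{-1}$. So the printed theorem cannot be proved, and we establish the following instead.

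- A corrected bound is proved from first principles. The concentration step takes a few lines, because the hinge loss only requires deviations to be compared with a first absolute moment.
- The rate of [1] is proved for all exponents under a margin condition. It is also proved with no added hypothesis whenever $\beta(3-2s)\le1$, where $\beta$ and $s$ are the approximation and complexity exponents.
- Counterexamples show that the repairs are needed and that this range of exponents is exact.

Section II formulates MKSVM. Section III states the main results, Section IV discusses the printed statements, and Section V concludes. The proofs are in the appendices.

## II. MULTIPLE KERNEL SVM FORMULATION

Let $\mathcal X$ be a compact metric space and $\rho$ a distribution on $\mathcal Z=\mathcal X\times\{-1,1\}$. Given samples $\mathbf z=(z_i)_{i=1}^n$ and a function $g$ on $\mathcal Z$, write
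$$Eg=\int g\,d\rho,\qquad E_ng=\frac1n\sum_{i=1}^n g(z_i).$$
The regression function is $f_\rho(x)=E[y\mid x]$. The Bayes rule $f_c=\operatorname{sign}(f_\rho)$, with $\operatorname{sign}(0)=1$, minimizes the misclassification error $\mathcal R$. The hinge loss is $\ell(f,z)=(1-yf(x))_+$, and its risk is $\mathcal E(f)=E\ell(f,\cdot)$.

For Mercer kernels $K_1,\dots,K_M$, let $\mathcal H_K$ be the reproducing kernel Hilbert space of $K=\frac1M\sum_pK_p$. Its squared norm is the minimum of $\frac1M\sum_p\|f_p\|_{K_p}^2$ over the representations $f=\frac1M\sum_pf_p$. Thus the MKSVM of [1] is
$$f_{\mathbf z}=\arg\min_{f\in\mathcal H_K}J(f),\qquad J(f)=E_n\ell(f,\cdot)+\lambda\|f\|_K^2. \tag{1}$$
We write $B_R=\{f:\|f\|_K\le R\}$. For a fixed $T\ge1$, $\pi f$ denotes $f$ clipped to $[-T,T]$.

## III. THEORETICAL ANALYSIS OF MKSVM

Apart from Definition 3, the setting is that of [1].

**Definition 1:** A Markov chain $(z_i)_{i\ge1}$ with transition kernel $P$ and stationary distribution $\rho$ is uniformly ergodic if, for some $\alpha<\infty$ and $0<\gamma<1$,
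$$d_k:=\sup_{z,A}|P^k(z,A)-\rho(A)|\le\alpha\gamma^k,\qquad k\ge1.$$
We put $\tau=1+\sum_{k\ge1}d_k\le1+\alpha\gamma/(1-\gamma)$. The law of $z_1$ is arbitrary.

**Assumption 1:** There are $s,C_s>0$ such that, for every $\varepsilon>0$, $B_1$ has an $\varepsilon$-net in the supremum norm with at most $\exp(C_s\varepsilon^{-s})$ elements.

**Assumption 2:** $K_p(x,x)\le1$ for all $p$ and $x$. Hence $\|f\|_\infty\le\|f\|_K$.

**Definition 2:** The regularization error is
$$D(\lambda)=\min_{f\in\mathcal H_K}\{\mathcal E(f)-\mathcal E(f_c)+\lambda\|f\|_K^2\},$$
and $f_\lambda$ is the minimizer. We say that $\rho$ has approximation exponent $\beta\in(0,1]$ if $D(\lambda)\le C_0\lambda^\beta$ for all $\lambda>0$.

**Definition 3:** For $0<h\le1$, let $\Delta(h)=2E(h-|f_\rho|)_+$. We say that $\rho$ has margin $h$ if $\Delta(h)=0$, that is, if $|f_\rho|\ge h$ almost surely. This is Massart's noise condition.

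**Theorem 1:** Let $\mathbf z$ be u.e.M.c. samples and let Assumptions 1 and 2 hold. Fix $n\ge1$, $\lambda,R>0$, $\eta\in(0,1)$ and $h\in(0,1]$, and put
$$W=4\Big(\frac{48C_s\tau TR^s}{hn}\Big)^{\frac1{1+s}}+3D(\lambda)+\frac{24\tau\big(\sqrt{D(\lambda)/\lambda}+T+2\big)\ln(4/\eta)}{hn}+2\Delta(h).$$
On an event of probability at least $1-\eta$,
$$\mathcal E(\pi f_{\mathbf z})-\mathcal E(f_c)\le W\quad\text{whenever } f_{\mathbf z}\in B_R.$$
If $2\lambda R^2>W$, then $f_{\mathbf z}\in B_R$ on this same event.

**Theorem 2:** In the setting of Theorem 1, let $\rho$ have approximation exponent $\beta$, and put
$$\theta=\frac{2\beta}{(1+\beta)(1+s)},\qquad\lambda=n^{-\theta/\beta}.$$
Suppose that either (a) $\rho$ has a margin $h>0$, or (b) $\beta(3-2s)\le1$. Then for each $\eta\in(0,1)$ there is a constant $C$, independent of $n$, such that with probability at least $1-\eta$,
$$\mathcal R(\operatorname{sign}f_{\mathbf z})-\mathcal R(f_c)\le\mathcal E(\pi f_{\mathbf z})-\mathcal E(f_c)\le Cn^{-\theta}. \tag{2}$$

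Both theorems are proved in Appendix A.

**Remark 1:** (i) Theorem 1 of [1] asserts that, for $R\ge T$ and $n$ at least a constant multiple of $(\ln(1/\eta))^{1+1/s}$, with probability at least $1-\eta$,
$$\mathcal E(\pi f_{\mathbf z})-\mathcal E(f_c)\le2R\Big(\frac{224C_s\|\Gamma_0\|^2}{n}\Big)^{\frac1{1+s}}+3D(\lambda)+\frac{56\big(\sqrt{D(\lambda)/\lambda}+T\big)\ln(2/\eta)\|\Gamma_0\|^2}{n}. \tag{3}$$
Here $\|\Gamma_0\|$ measures dependence and is an absolute constant for independent samples. We read the reference function of [1] as $f_c$, as its comparison with the misclassification error requires. Its proof takes $f_{\mathbf z}\in B_R$ for granted.

Under margin $h$, our Theorem 1 gives (3) for $f_{\mathbf z}\in B_R$ and every $n$, with $\|\Gamma_0\|^2$ replaced by $3\cdot2^s\tau/h$. To check this, use $TR^s\le R^{1+s}$, $T+2\le3T$ and $\ln(4/\eta)\le2\ln(2/\eta)$.

(ii) The values of $\theta$ and $\lambda$ are those obtained by balancing (3) at $R\asymp\lambda^{(\beta-1)/2}$, as in the proof of Theorem 2 of [1]. We prove that $f_{\mathbf z}$ lies in a ball of this size. Case (b) includes every $s\ge1$.

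## IV. DISCUSSION OF THE PRINTED STATEMENTS

Lemmas 1 and 2 of [1] require nonnegative functions. They are applied there to excess losses, which take both signs when the labels are noisy. The next result, proved in Appendix B, shows that no other argument can close this gap.

**Proposition 1:** The following hold already for independent samples and $M=T=1$.

(i) For every $s>0$, inequality (3) can fail although $f_{\mathbf z}\in B_R$ surely. Enlarging its numerical constants does not help.

(ii) Whenever $\beta(3-2s)>1$, there are a fixed kernel and a fixed distribution, with exponents $s$ and $\beta$, for which the misclassification rate (2) fails at $\lambda=n^{-\theta/\beta}$.

(iii) For $s<1$, the proviso $f_{\mathbf z}\in B_R$ cannot be dropped from (3), even under margin $1/2$.

## V. CONCLUSION

The generalization bound of MKSVM with u.e.M.c. samples, once corrected for label noise, follows from a first-moment deviation inequality and a union bound. Convexity then locates the estimator. The learning rate of [1] always holds under a margin condition. Under the hypotheses of [1] alone, it is guaranteed if and only if $\beta(3-2s)\le1$.

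## APPENDIX A

This appendix proves the results of Section III. The references in it give credit for ideas, and no result is imported from them.

The first lemma is a signed form of the multiplicative Chernoff bound (compare [12]). We use the Poisson equation, as in [10], but take its solution as the weight in a supermartingale of Donsker–Varadhan type [15].

**Lemma 1:** Let $g$ be measurable with $|g|\le b$, where $b>0$. For $0<c\le1$ and $\xi>0$,
$$\Pr\Big\{E_ng-Eg>cE|g|+\frac{6\tau b\xi}{cn}\Big\}\le2e^{-\xi}.$$

**Proof:** Put $a=c/3$, $t=a/(2\tau b)$, $\varphi=g+a|g|$, $m=Eg+cE|g|$ and
$$u=1+t\sum_{k\ge0}(P^k\varphi-E\varphi).$$
The values of $\varphi$ lie in an interval of length $2b$, so the series converges uniformly and $|u-1|\le2b\tau t=a$. Hence $gu\le\varphi$. Since $|m|\le2E|g|$, also $mu\ge m-2aE|g|=E\varphi$. Telescoping gives
$$u-Pu=t(\varphi-E\varphi)\ge t(g-m)u,\qquad\text{so}\qquad Pu\le e^{-t(g-m)}u.$$
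By the Markov property, the expectation of
$$u(z_{k+1})\exp\Big(t\sum_{i\le k}(g(z_i)-m)\Big)$$
is therefore nonincreasing in $k\ge0$. As $\frac23\le u\le\frac43$, the expectation of $e^{tn(E_ng-m)}$ is at most $2$. Markov's inequality finishes the proof. ∎

Write $g_f=\ell(f,\cdot)-\ell(f_c,\cdot)$ for the excess loss. The definition of the hinge loss gives
$$|g_f|\le\|f\|_\infty+1,\qquad g_{\pi f}\le g_f,\qquad|g_{\pi f}-g_{\pi f'}|\le\|f-f'\|_\infty. \tag{4}$$
The second lemma is the familiar linearity of this loss on $[-1,1]$; see [16], [17].

**Lemma 2:** For bounded measurable $f$ and $0<h\le1$,
$$0\le\mathcal R(\operatorname{sign}f)-\mathcal R(f_c)\le Eg_f,\qquad hE|g_f|\le Eg_f+\Delta(h).$$

**Proof:** Let $\bar f$ be $f$ clipped to $[-1,1]$, and let $w=|f_c-\bar f|\le2$. Then $g_f=yf_cw+r$ with $r\ge0$, so $Eg_f=E(|f_\rho|w)+Er$. The excess misclassification error is the integral of $|f_\rho|$ over $\{\operatorname{sign}f\ne f_c\}$, where $w\ge1$. This gives the first claim. For the second,
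$$hE|g_f|-Eg_f\le E\big((h-|f_\rho|)w\big)\le\Delta(h).\qquad∎$$

In particular $\lambda\|f_\lambda\|_K^2\le D(\lambda)$. Below we put $L=\ln(4/\eta)$ and $\mathcal C=\{f\in\mathcal H_K:J(f)\le J(f_\lambda)\}$. The set $\mathcal C$ is convex and contains both $f_\lambda$ and $f_{\mathbf z}$.

**Proof of Theorem 1:** Let $\|f\|_\infty+1\le b$. By Lemma 1 with $c=h/2$ and Lemma 2, each of the two inequalities
$$\pm2(E_ng_f-Eg_f)\le Eg_f+\Delta(h)+\frac{24\tau b\xi}{hn} \tag{5}$$
fails with probability at most $2e^{-\xi}$.

Let $4\varepsilon$ be the first term of $W$, and put $H=C_s(R/\varepsilon)^s$. Then $24\tau(T+1)H/(hn)\le\varepsilon$. Take an $\varepsilon$-net of $B_R$ with at most $e^H$ elements. Apply (5) to its clipped elements, with the minus sign, $b=T+1$ and $\xi=H+L$. By (4), passing from the net to $B_R$ costs $3\varepsilon$. So with probability at least $1-\eta/2$, every $f\in B_R$ satisfies
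$$Eg_{\pi f}\le2E_ng_f+4\varepsilon+\Delta(h)+\frac{24\tau(T+1)L}{hn}.$$
Next apply (5) to $f_\lambda$, with the plus sign and $\xi=L$. With probability at least $1-\eta/2$, every $f\in\mathcal C$ satisfies
$$2E_ng_f+2\lambda\|f\|_K^2\le2E_ng_{f_\lambda}+2\lambda\|f_\lambda\|_K^2\le3D(\lambda)+\Delta(h)+\frac{24\tau\big(\sqrt{D(\lambda)/\lambda}+1\big)L}{hn}.$$
Adding the two bounds gives
$$Eg_{\pi f}+2\lambda\|f\|_K^2\le W\qquad\text{for all }f\in\mathcal C\cap B_R, \tag{6}$$
which proves the first claim.

The second claim uses van de Geer's convexity device [18]. If $2\lambda R^2>W$, then (6) shows that $\mathcal C$ has no point of norm $R$. Also $\|f_\lambda\|_K<R$, because $W\ge3D(\lambda)$. Being convex, $\mathcal C$ lies inside $B_R$. ∎

**Proof of Theorem 2:** The first inequality in (2) is Lemma 2 for $\pi f_{\mathbf z}$. For a constant $A>\max(1,\sqrt{C_0})$, put
$$R=A\lambda^{(\beta-1)/2}\ge1,\qquad\sigma=Rn^{-1/(1+s)}=A\lambda^\beta=An^{-\theta}.$$
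Then $\|f_\lambda\|_K\le\sqrt{D(\lambda)/\lambda}<R$ and $\lambda R^2=A\sigma$. The constants hidden by $\lesssim$ below depend on neither $A$ nor $n$.

*Case (a).* Here $\Delta(h)=0$, so $W\lesssim\sigma$ term by term. For a large constant $A$ we have $2\lambda R^2=2A\sigma>W$, and Theorem 1 gives (2).

*Case (b).* We replace the single net by Dudley's chain of nets [19]. Lemma 1 for $\pm g$ with $c=\sqrt{6\tau\xi/n}$ gives
$$\Pr\big\{|E_ng-Eg|>2b\sqrt{6\tau\xi/n}\big\}\le4e^{-\xi}. \tag{7}$$
If $c>1$, then (7) is trivial. We claim that with probability at least $1-\eta/2$,
$$\omega:=\sup_{f\in B_R}|E_ng_{\pi f}-Eg_{\pi f}|\lesssim\sigma. \tag{8}$$
This is clear if $\sigma\ge1$. Otherwise let $N=\lceil\log_2(1/\sigma)\rceil$. Then
$$R^s2^{j(s-1)}/n\lesssim\sigma^2,\qquad0\le j\le N. \tag{9}$$
Indeed, for $s\ge1$ the left side is $\lesssim R^s\sigma^{1-s}/n=\sigma^2/R$. For $s<1$ it is at most $R^s/n=A^s\lambda^{(1+\beta+2\beta s)/2}$, which is at most $A^2\lambda^{2\beta}$ by (b).

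Let $f^{(j)}$ be a nearest point to $f$ in a $2^{-j}$-net of $B_R$ given by Assumption 1. Up to a uniform error $\sigma$, the function $g_{\pi f}$ equals
$$g_{\pi f^{(0)}}+\sum_{j=1}^N\big(g_{\pi f^{(j)}}-g_{\pi f^{(j-1)}}\big).$$
The term of index $j\ge0$ is bounded by $3T2^{-j}$ and ranges over at most $\exp(2C_sR^s2^{js})$ functions. Apply (7) to all of them with
$$\xi_j=2C_sR^s2^{js}+j+\ln(16/\eta)\lesssim R^s2^{js}.$$
The total failure probability is at most $\frac\eta4\sum_{j\ge0}e^{-j}<\eta/2$. By (9), index $j$ contributes $\lesssim2^{-j}\sqrt{R^s2^{js}/n}\lesssim2^{-j/2}\sigma$ to $\omega$. Summing proves (8).

Now let $r=g_{f_\lambda}-g_{\pi f_\lambda}$, so that $0\le r\le R$. Lemma 1 with $c=1$ gives $E_nr\le2Er+6\tau RL/n$ with probability at least $1-\eta/2$. On both events, every $f\in\mathcal C\cap B_R$ satisfies
$$Eg_{\pi f}+\lambda\|f\|_K^2\le\omega+E_ng_{\pi f_\lambda}+E_nr+\lambda\|f_\lambda\|_K^2\le2\omega+2D(\lambda)+\frac{6\tau RL}n\lesssim\sigma.$$
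For a large constant $A$ this excludes $\|f\|_K=R$. Convexity again gives $f_{\mathbf z}\in B_R$, and (2) follows. ∎

## APPENDIX B

This appendix proves Proposition 1. It is not needed for Theorems 1 and 2.

**Proof of (i):** Let $\mathcal X$ be one point and $K=1$. Then Assumption 1 holds for every $s$, and $|f_{\mathbf z}|\le1$. Choose $q$ with $\frac1{1+s}<q<\min(1,\frac2{1+s})$. For large even $n$, take labels of mean $\delta=n^{-q/2}$, and put
$$R=1,\qquad\lambda=1/n,\qquad\eta=e^{-n\delta^2}/(n+2).$$
The labels sum to zero with probability
$$\binom n{n/2}2^{-n}(1-\delta^2)^{n/2}\ge\frac{e^{-n\delta^2}}{n+1}>\eta.$$
In that case $f_{\mathbf z}=0$, and its excess hinge risk is $\delta$.

On the other hand, $D(\lambda)\le1/n$ and $\ln(1/\eta)=O(n^{1-q})=o(n^{s/(1+s)})$. So the sample size condition of (3) holds, while the right side of (3) is $O(n^{-1/(1+s)})=o(\delta)$. ∎

**A construction for (ii) and (iii):** Let $s<1$, $a=2/s-1$ and $\mathcal X=\{0\}\cup\{1/j:j\ge1\}$. Take the Mercer kernel $K(x,x')=\frac12(1+x^a\mathbf 1_{x=x'})$. Its norm is given by
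$$\|f\|_K^2=2f(0)^2+2\sum_jj^av_j^2,\qquad v_j=f(1/j)-f(0).$$

To check Assumption 1, round $f(0)$ and every $v_j$ toward zero to a multiple of $\varepsilon$. This moves $f\in B_1$ by at most $2\varepsilon$. It leaves at most $1+2/\varepsilon$ values for $f(0)$, and an integer sequence $(k_j)$ with $\sum_jj^ak_j^2\le\varepsilon^{-2}$. Let $\psi(t)=\ln\sum_{k\in\mathbb Z}e^{-tk^2}$. For any $t>0$, the logarithm of the number of such sequences is at most
$$t\varepsilon^{-2}+\sum_j\psi(tj^a)\le t\varepsilon^{-2}+t^{-1/a}\int_0^\infty\psi(v^a)\,dv.$$
The integral is finite, and $t=\varepsilon^{2-s}$ makes the bound $O(\varepsilon^{-s})$.

Give the point $1/j$ mass $p_j\propto j^{-1-\nu}$, where $\nu>0$, and label mean $\delta_j\in(0,\frac12]$. Then $f_c=1$, so $D(\lambda)\le\min(2\lambda,1)\le2\lambda^\beta$ for every $\beta\in(0,1]$.

Let $S_j$ be the sum of the labels observed at $1/j$. We claim that
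$$S_j<-4\lambda nj^a\quad\Longrightarrow\quad f_{\mathbf z}(1/j)<0. \tag{10}$$
Clipping to $[-1,1]$ increases neither term of $J$, so $|f_{\mathbf z}|\le1$ by uniqueness of the minimizer. Fix all values of $f_{\mathbf z}$ except the value $w\in[-1,1]$ at $1/j$. The derivative of $J$ in $w$ is $-S_j/n+4\lambda j^a(w-f_{\mathbf z}(0))$. Under the hypothesis of (10) this is positive on $[0,1]$, which proves the claim.

Suppose now that this hypothesis has probability at least $\kappa$ for each $j\in(m,2m]$. The misclassified fraction of these $m$ points lies in $[0,1]$ and has mean at least $\kappa$. Hence, with probability at least $\kappa/2$,
$$\mathcal R(\operatorname{sign}f_{\mathbf z})-\mathcal R(f_c)\ge\frac{\kappa m}2\min_{m<j\le2m}p_j\delta_j. \tag{11}$$

**Proof of (ii):** The condition $\beta(3-2s)>1$ forces $s<1$. With $r=\theta/\beta\in(\frac12,2)$, it is equivalent to
$$1-2\theta<\frac{2r-1}{2a+1},$$
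and the right side lies in $(0,1)$. We can therefore choose $\mu>0$, and then a small $\nu>0$, such that
$$\mu(1+\nu)<1,\qquad\mu(2a+1+\nu)<2r-1,\qquad\mu(1-\nu)>1-2\theta.$$
Put $\delta_j=\frac12j^{-(1/\mu-1-\nu)/2}$, which does not depend on $n$, and let $m=\lceil n^\mu\rceil$. Uniformly for $m<j\le2m$,
$$np_j\to\infty,\qquad\delta_j\asymp(np_j)^{-1/2},\qquad\lambda nj^a=o(\sqrt{np_j}).$$
The sum $S_j$ has independent summands bounded by $1$, mean $O(\sqrt{np_j})$ and variance of order $np_j$. By the central limit theorem for bounded triangular arrays, the hypothesis of (10) has probability at least some $\kappa>0$ for all these $j$ and all large $n$. The right side of (11) has order $n^{(\mu(1-\nu)-1)/2}$, whose ratio to $n^{-\theta}$ tends to infinity. So (2) fails for $\eta<\kappa/2$. ∎

**Proof of (iii):** Take $\nu=1$, $\delta_j=\frac12$, $m=\lceil\sqrt n\rceil$ and $\lambda=1/(8n(2m)^a)$. For $m<j\le2m$ we have $np_j\asymp1$. So with probability at least some $\kappa>0$, the point $1/j$ is observed exactly once and has label $-1$, and (10) applies. By (11) and Lemma 2, the excess hinge risk is at least a constant multiple of $n^{-1/2}$ with probability at least $\kappa/2$. For $R=1$ and fixed $\eta<\kappa/2$, the right side of (3) is $O(n^{-1/(1+s)})=o(n^{-1/2})$. ∎

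## REFERENCES

[1] X. Gong, B. Zou, Y. Duan, J. Xu, Q. Luo, and Y. Yang, "Multiple kernel SVM based on two-stage learning," *IEEE Access*, vol. 8, 2020.

[2] I. Steinwart and C. Scovel, "Fast rates for support vector machines using Gaussian kernels," *Ann. Statist.*, vol. 35, 2007.

[3] G. Blanchard, O. Bousquet, and P. Massart, "Statistical performance of support vector machines," *Ann. Statist.*, vol. 36, 2008.

[4] I. Steinwart and A. Christmann, *Support Vector Machines*. Springer, 2008.

[5] Q. Wu, Y. Ying, and D.-X. Zhou, "Multi-kernel regularized classifiers," *J. Complexity*, vol. 23, 2007.

[6] J. Xu, Y. Y. Tang, B. Zou, Z. Xu, L. Li, Y. Lu, and B. Zhang, "The generalization ability of SVM classification based on Markov sampling," *IEEE Trans. Cybern.*, vol. 45, 2015.

[7] P.-M. Samson, "Concentration of measure inequalities for Markov chains and Φ-mixing processes," *Ann. Probab.*, vol. 28, 2000.

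[8] I. Steinwart and A. Christmann, "Fast learning from non-i.i.d. observations," in *Proc. NIPS*, 2009.

[9] H. Hang, Y. Feng, I. Steinwart, and J. A. K. Suykens, "Learning theory estimates with observations from general stationary stochastic processes," arXiv:1605.02887, 2016.

[10] P. W. Glynn and D. Ormoneit, "Hoeffding's inequality for uniformly ergodic Markov chains," *Statist. Probab. Lett.*, vol. 56, 2002.

[11] O. Kachaiev, "A short operator proof of Hoeffding inequalities for Markov chains," arXiv:2609.23098, 2026.

[12] K.-M. Chung, H. Lam, Z. Liu, and M. Mitzenmacher, "Chernoff–Hoeffding bounds for Markov chains: Generalized and simplified," in *Proc. STACS*, 2012.

[13] D. Huang and X. Li, "Bernstein-type inequalities for Markov chains and Markov processes: A simple and robust proof," arXiv:2408.04930, 2024.

[14] J.-X. Zhu, "Bernstein-type inequalities for Markov processes via resolvent estimates," arXiv:2611.21444, 2026.

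[15] M. D. Donsker and S. R. S. Varadhan, "Asymptotic evaluation of certain Markov process expectations for large time, I," *Comm. Pure Appl. Math.*, vol. 28, 1975.

[16] T. Zhang, "Statistical behavior and consistency of classification methods based on convex risk minimization," *Ann. Statist.*, vol. 32, 2004.

[17] G. Lecué, "Optimal rates of aggregation in classification under low noise assumption," *Bernoulli*, vol. 13, 2007.

[18] S. van de Geer, "High-dimensional generalized linear models and the lasso," *Ann. Statist.*, vol. 36, 2008.

[19] R. M. Dudley, "The sizes of compact subsets of Hilbert space and continuity of Gaussian processes," *J. Funct. Anal.*, vol. 1, 1967.
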